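\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathsf{R}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The Berger--Tung Bound Can Fail for Weakly Correlated Bits under Hamming Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Berger--Tung inner bound is shown not to be tight in general for two binary sources under Hamming distortion. It fails whenever one source is Bernoulli($p$) with $1/3\le p<1/2$, the other is a fair bit, and their correlation $\rho>0$ is small enough. For suitable $p$ and $\rho$ it demands almost a full bit from the second encoder where almost no rate is needed, and no fixed multi-letter extension is tight for the whole family. For these sources we also prove an outer bound whose slope at low resolution is of order $\rho^4$, whereas strong data processing gives at least $\rho^2$. A refinement of that bound determines the optimal tradeoff between the two rates, in closed form, in an iterated limit of weak correlation, small bias and low rate. The results concern the full rate region and not the minimum sum rate.
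\end{abstract}

\section{Introduction}
Two examples will explain the question we study. In both, memoryless sources $X$ and $Y$ are encoded separately at rates $R_X$ and $R_Y$, and the decoder must reproduce $X$ within distortion $D$. Rates are in nats.

First let $X,Y$ be standard Gaussians with correlation $\rho$, and use squared error. Oohama \cite{Oohama} showed that the achievable rates are those with
\begin{align*}
R_X\ge\frac12\log\frac{1-\rho^2+\rho^2e^{-2R_Y}}{D},
\end{align*}
and that the quantize-and-bin scheme of Berger and Tung \cite{Berger,Tung} is optimal. The tangent at $R_Y=0$ shows that the first nat from the second encoder is worth $\rho^2$ nats to the first encoder. Courtade \cite{Courtade} extended this tangent to an outer bound for all finite sources and distortion measures:
\begin{align}
R_X+s^*(Y;X)R_Y\ge\RR_X(D).\label{courtade}
\end{align}
Here $\RR_X$ is the rate distortion function of $X$, and $s^*(Y;X)$ is the least $s$ such that $I(V;X)\le sI(V;Y)$ whenever $V\leftrightarrow Y\leftrightarrow X$. This leaves two questions. What is the second encoder really worth? And does Berger--Tung coding collect all of that value?

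For the second example, let $X$ be Bernoulli($p$) with $p$ a little below $1/2$, let $Y$ be a weakly correlated fair bit, and use Hamming distortion. When $D$ is close to $p$, the reproduction equals $0$ except on a sparse set of positions. The second encoder helps by supplying evidence about this set. Under a single-letter test channel the set is scattered, so the second encoder must send essentially every symbol in order to give all the help it can.

However, a position that is reproduced as $1$ has posterior Bernoulli($1-p$), which is close to the prior. Because of this, the first encoder can arrange such positions in aligned runs of length $\ell$ at very little cost. The \emph{sum} of the $Y$'s over each block of length $\ell$ is then a sufficient statistic, and it costs at most $\ell^{-1}\log(\ell+1)$ nats per symbol. We show that this code beats every single-letter Berger--Tung scheme. We then prove a converse which shows that, with a noisy sum in place of the exact one, it is asymptotically optimal.

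The Berger--Tung bound was already known to be loose in other settings. K\"orner and Marton \cite{KM} beat it with linear codes when a modulo-two sum is wanted. Wagner, Kelly and Altu\u{g} \cite{WKA} beat it for sources with a common component, in the one-distortion problem of \cite{BHOTW} that we consider here. Shirani and Pradhan \cite{SP} used quantizers of finite length to exploit components that are nearly common. In the other direction, the bound is tight for two Gaussian sources under squared error \cite{WTV} and for two sources under logarithmic loss \cite{CW}. Recently Chen, Sun and Xu proved that it is tight for every finite source of full support at small Hamming distortions \cite{CSX1}. They also proved that it gives the sum rate of a doubly symmetric binary source with crossover probability in $[1/3,1/2]$ at all equal Hamming distortions \cite{CSX2}. To our knowledge, no counterexample was known for two bits under Hamming distortion. Ours uses no algebraic structure, and its sources can be arbitrarily close to independent fair bits.

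The results are stated and discussed in Section \ref{sec:main} and proved in Section \ref{sec:proofs}. Section \ref{sec:conc} concludes.

\section{Definitions and Main Results}\label{sec:main}
Let $1/3\le p\le1/2$ and $\bar p=1-p$. Hamming distortion ignores labels, so we standardize $X$: it equals $x_+=\sqrt{\bar p/p}$ with probability $p$ and $x_-=-\sqrt{p/\bar p}$ otherwise. Let $Y\in\{-1,1\}$ and
\begin{align*}
P_{XY}(x,y)=\tfrac12P_X(x)(1+\rho xy),\qquad 0<\rho\le\tfrac12 .
\end{align*}
Thus $Y$ is a fair bit and $\rho$ is the correlation coefficient. For $D\le p$ we have $\RR_X(D)=h_b(p)-h_b(D)$, where $h_b$ is the binary entropy function.

\begin{definition}
A triple $(R_X,R_Y,D)$ is achievable if, for each $\epsilon>0$ and some $n$, there are messages $M_1=f_1(X^n)$ and $M_2=f_2(Y^n)$, taking at most $e^{nR_X}$ and $e^{nR_Y}$ values, from which $X^n$ can be reproduced with expected per-symbol Hamming distortion at most $D+\epsilon$. The infimum of such $R_X$ is denoted by $\RR(D,R_Y)$.
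\end{definition}

This is the slice $D_Y=1/2$ of the two-encoder region with Hamming distortion on both sources.

\begin{definition}\label{def:BT}
The $k$-letter Berger--Tung region $\BB_k$ consists of the triples satisfying
\begin{align*}
kR_X\ge I(X^k;U|V,Q),\quad kR_Y\ge I(Y^k;V|U,Q),\quad k(R_X+R_Y)\ge I(X^k,Y^k;U,V|Q)
\end{align*}
for some finite-valued $Q,U,V$ with law $P_QP_{X^kY^k}P_{U|X^kQ}P_{V|Y^kQ}$, such that a function of $(U,V,Q)$ reproduces $X^k$ with per-symbol distortion at most $D$. The infimum of such $R_X$ is denoted by $\RR_k(D,R_Y)$.
\end{definition}

Every point of $\BB_k$ is achievable \cite{Berger,Tung}, and $\BB_1$ is the usual inner bound.

\begin{theorem}\label{thm:fail}
(a) For every $p\in[1/3,1/2)$ and all sufficiently small $\rho>0$, the region $\BB_2$ contains a point outside $\BB_1$.

(b) For every $\eta\in(0,1)$ and $k\ge1$, there are $p,\rho,D,R_X$ such that $(R_X,\eta,D)$ is achievable, while $(R_X,R_Y,D)\in\BB_k$ implies
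\begin{align*}
R_Y\ge(1-\eta)\frac{\log2}{k}.
\end{align*}
\end{theorem}

The next result is a non-asymptotic outer bound of the same form as \eqref{courtade}. Put
\begin{align*}
w(D)=1-\frac{D(1-D)}{p\bar p},
\end{align*}
which vanishes at $D=p$.

\begin{theorem}\label{thm:outer}
Let $p\in[1/3,1/2]$, $0<D\le p$ and $0<\rho\le(1-2D)/6$. Every achievable triple $(R_X,R_Y,D)$ satisfies
\begin{align*}
R_X+\big(2w(D)\rho^2+48\rho^4\big)R_Y\ge\RR_X(D).
\end{align*}
\end{theorem}

The last result gives the exact tradeoff in the regime where the term in $\rho^4$ dominates. Let $r_0\approx3.513$ be the root of $r=1+2\log r$ that exceeds $1$, and define
\begin{align*}
g(r)=\begin{cases}r\,(\log r_0)/r_0^2,&0\le r\le r_0,\\ 1-(1+\log r)/r,&r\ge r_0.\end{cases}
\end{align*}

\begin{theorem}\label{thm:exact}
Fix $r>0$. For $u>0$, $p<1/2$ and small $\rho$, choose $D$ so that $\RR_X(D)=u\rho^2$, and let $R_Y=ur/2$. Define $\gamma$ and $\gamma_k$ by
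\begin{align*}
\RR(D,R_Y)=(1-\gamma\rho^2)\,\RR_X(D),\qquad \RR_k(D,R_Y)=(1-\gamma_k\rho^2)\,\RR_X(D).
\end{align*}
Then
\begin{align*}
\lim_{u\downarrow0}\ \limsup_{p\uparrow1/2}\ \limsup_{\rho\downarrow0}\ |\gamma-g(r)|=0 .
\end{align*}
For every fixed $k$, the quantity $\gamma_k$ tends to $0$ in the same iterated limit.
\end{theorem}

\subsection{Discussion}
For $k=1$ the gap in Theorem \ref{thm:fail}(b) is as large as it can be, since $\log 2$ nats describe $Y$ exactly. The example in part (a) also reproduces $Y$ with distortion $1/4$, so it remains a counterexample when both sources must be reproduced.

In the limit of Theorem \ref{thm:exact}, giving $Y$ to the decoder for free saves $\rho^2\RR_X(D)$; this follows from Lemmas \ref{lem:code} and \ref{lem:BT} below with block length one, and the Wyner--Ziv theorem \cite{WZ}. Hence $g(r)$ is the fraction of the Wyner--Ziv saving that an optimal code obtains. Any fixed-letter Berger--Tung scheme obtains a vanishing fraction. For $r\le r_0$ the optimal saving is about $0.2036\,\rho^4R_Y$. This is the true value of the second encoder in that regime, whereas the coefficient in \eqref{courtade} is at least $\rho^2$ \cite{AGKN}. It also follows that the constant $48$ in Theorem \ref{thm:outer} cannot be lowered below $0.203$.

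The scope of the results should be kept in mind. The gap that we exhibit is large in $R_Y$ but only of order $\rho^4$ in $R_X$, because the boundary of the region is very flat there. The source in Theorem \ref{thm:fail}(b) depends on $\eta$ and $k$. We do not claim a gap in the minimum sum rate, nor a gap when $p=1/2$.

\section{Proofs of Theorems \ref{thm:fail}--\ref{thm:exact}}\label{sec:proofs}
Let $\chi=(1-2p)/\sqrt{p\bar p}$ and $\lambda=\log(\bar p/p)$. Then $X^2=1+\chi X$ and $\chi^2\le1/2$. The law on $\{x_-,x_+\}$ with mean $t$ is $P_t(x)=P_X(x)(1+tx)$. For a vector $t$, we write $P_t$ for the product law. For scalars, Pinsker's inequality gives
\begin{align}
\KL(P_t\|P_{t'})\ge2p\bar p\,(t-t')^2\ge\tfrac49(t-t')^2.\label{pinsker}
\end{align}
We write $|\cdot|$ for the Euclidean norm, $\|\xi\|_2=(\E|\xi|^2)^{1/2}$ for a random vector $\xi$, and $\|K\|$ for the operator norm of a matrix.

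Fix a reference distortion $D_0\in(0,p]$ with $D_0<1/2$, and put $w=w(D_0)$. We represent the reproductions $x_-$ and $x_+$ by the numbers
\begin{align*}
\theta_-=\frac{D_0-p}{\sqrt{p\bar p}},\qquad\theta_+=\frac{1-D_0-p}{\sqrt{p\bar p}} .
\end{align*}
Under $P_{\theta_\pm}$, the source differs from $x_\pm$ with probability $D_0$. Both values satisfy
\begin{align}
\theta^2=\chi\theta+w,\label{quad}
\end{align}
and $\Delta=\theta_+-\theta_-\ge2(1-2D_0)$. If the reproductions $\theta_1,\dots,\theta_n$ have average distortion at most $D$, then
\begin{align}
\frac1n\sum_i\E\log(1+\theta_iX_i)\ge T(D):=h_b(p)+D\log D_0+(1-D)\log(1-D_0).\label{tangent}
\end{align}
Note that $T(D)=\RR_X(D)$ when $D_0=D$, and $T(D)=\lambda(p-D)$ when $D_0=p$.

Finally, let $\varphi(t)=\sum_{j\ge1}t^j/(2j(2j-1))$ on $[0,1]$. This function is convex and increasing, with $\varphi(t)\ge t/2$ and $\varphi(1)=\log2$. For a fair sign $Y$ and any $W$,
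\begin{align}
I(Y;W)=\E\varphi\big(\E[Y|W]^2\big)\ge\varphi\big(\|\E[Y|W]\|_2^2\big).\label{phi}
\end{align}

\subsection{A Code with Runs}
Suppose $V$ is generated from $Y^k$. Let $K$ be the covariance matrix of $\E[Y^k|V]$, so that $0\preceq K\preceq I$. By \eqref{phi} and the independence of the $Y_i$,
\begin{align}
\tr K\le2I(Y^k;V).\label{trK}
\end{align}
Define the multilinear function $L_v(t)=\E[\prod_i(1+\rho t_iY_i)\,|\,V=v]$. Then $P_{V|X^k}(v|x)=P_V(v)L_v(x)$. If $X^k$ were drawn from $P_t$, then $V$ would have law $P_V(v)L_v(t)$. For bounded $t$ we have $L_v(t)=1+\rho\langle t,\E[Y^k|V=v]\rangle+O(\rho^2|t|^2)$ and $\E L_V(t)=1$, so
\begin{align}
\E[L_V(t)\log L_V(t)]=\tfrac12\rho^2\,t^{\top}Kt+O(\rho^3|t|^2).\label{local}
\end{align}
In this subsection and the next, $p<1/2$ and $\rho\to0$. Implied constants depend only on $p$, the block lengths, and a bound on the parameter $a$ below. They do not depend on the test channels.

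\begin{lemma}\label{lem:code}
Let a finite-valued $V$ be generated from $Y^\ell$, and put
\begin{align*}
\kappa=\frac1\ell\Big\|\E\Big[\sum_iY_i\Big|V\Big]\Big\|_2^2,\qquad\beta_\ell=\frac{(1+\chi^2)^\ell-1}{\ell\chi^2}.
\end{align*}
For bounded $a>0$ and small $\rho$, the region $\BB_\ell$ contains a triple with $D=p-(1-2p)a\rho^2$, $R_Y=I(Y^\ell;V)/\ell$, and
\begin{align*}
R_X\le\lambda(p-D)-\tfrac12\chi^2\rho^4(a\kappa-a^2\beta_\ell)+O(\rho^5).
\end{align*}
\end{lemma}

\begin{proof}
Put $\alpha=a\rho^2$. Let $U\in\{0,1\}$ with $\Pr(U=1|X^\ell=x)=\alpha\prod_i(1+\chi x_i)$, which is a probability when $\rho$ is small. Then $\Pr(U=1)=\alpha$. Given $U=1$, the $X_i$ are i.i.d.\ with law $P_\chi$, under which $x_+$ has probability $\bar p$. The decoder outputs $x_+$ throughout the block if $U=1$, and $x_-$ throughout otherwise. The distortion is $p-(1-2p)\alpha$.

Given $U=0$, the density of $X^\ell$ with respect to its prior is $1-\frac{\alpha}{1-\alpha}(\prod_i(1+\chi x_i)-1)$. Therefore
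\begin{align*}
I(X^\ell;U)=\alpha\ell(1-2p)\lambda+\tfrac12\alpha^2\big((1+\chi^2)^\ell-1\big)+O(\alpha^3).
\end{align*}
By \eqref{local} with $t=(\chi,\dots,\chi)$,
\begin{align*}
I(U;V)\ge\alpha\KL(P_{V|U=1}\|P_V)=\tfrac12\alpha\rho^2\chi^2\ell\kappa+O(\rho^5).
\end{align*}
Take the corner point $\ell R_X=I(X^\ell;U)-I(U;V)$, $\ell R_Y=I(Y^\ell;V)$.
\end{proof}

\subsection{The Berger--Tung Regions and the Proof of Theorem \ref{thm:fail}}
\begin{lemma}\label{lem:BT}
Let $(R_X,R_Y,D)\in\BB_k$, with $Q,U,V$ as in Definition \ref{def:BT}. Let $K_Q$ be the matrix $K$ computed conditionally on $Q$. For any reference distortion,
\begin{align*}
R_X\ge T(D)-\tfrac12w\rho^2\,\E\|K_Q\|-\tfrac18\chi^2\rho^4\,\E\|K_Q\|^2-O(w\rho^3+\rho^5).
\end{align*}
\end{lemma}

\begin{proof}
Condition on a value of $Q$. Let $\theta=\theta(U,V)$ be the vector of reproductions, and put
\begin{align*}
G=\sum_i\E\log(1+\theta_iX_i)-I(X^k;U|V).
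\end{align*}
For a law $\pi$ of $X^k$, let $\pi^v$ be the law proportional to $\pi(x)L_v(x)$. The posterior given $(U,V)$ is $(P_{X^k|U})^V$, and the normalizing constant of $(P_\theta)^V$ is $L_V(\theta)$. Hence
\begin{align}
G=\E\log L_V(\theta)-\E\KL\big((P_{X^k|U})^V\big\|(P_\theta)^V\big).\label{Gk}
\end{align}

We first remove the dependence of the decoder on $V$. Let $V'$ be a copy of $V$ that is independent of everything else. Put $\theta'=\theta(U,V')$ and $S=\E\KL(P_{X^k|U}\|P_{\theta'})$. Since $L_v=1+O(\rho)$, the laws of $(U,V)$ and $(U,V')$ agree within a factor $1+O(\rho)$. Thus $\E\KL(P_{X^k|U}\|P_\theta)=(1+O(\rho))S$.

Next, as in \cite{HS}, write
\begin{align*}
\KL(\pi\|\pi')=\min_{c>0}\sum_x\Big(\pi(x)\log\frac{\pi(x)}{c\pi'(x)}-\pi(x)+c\pi'(x)\Big).
\end{align*}
Every summand is nonnegative. Tilting both laws by $L_v$ rescales $c$ and multiplies each summand by $1+O(\rho)$. So the expected divergence in \eqref{Gk} is at least $(1-O(\rho))S$.

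Distinct values of $\theta$ give laws $P_\theta$ at total variation distance at least $1-2p$. Pinsker's inequality and the triangle inequality then give $\Pr(\theta\ne\theta')=O(S)$. As $\log L_V=O(\rho)$, we obtain
\begin{align}
G\le\E\log L_V(\theta')-(1-O(\rho))S.\label{Gk2}
\end{align}

Given $X^k$, the variable $V$ is independent of $\theta'$. So $\E\log L_V(\theta')=\E F_{\theta'}(X^k)$, where
\begin{align*}
F_t(x)=\sum_vP_V(v)L_v(x)\log L_v(t).
\end{align*}
The oscillation of $F_t$ in $x$ is $O(\rho^2|t|)$, and its mean under $P_t$ is \eqref{local}. Replacing $P_{X^k|U}$ by $P_{\theta'}$ therefore changes the expectation by at most
\begin{align*}
O(\rho^2)\|\theta'\|_2\sqrt S\le O(\rho^3)\|\theta'\|_2^2+O(\rho)S .
\end{align*}
Let $m=k^{-1}\sum_i\E\theta_i'$. By \eqref{quad}, $\|\theta'\|_2^2=k(w+\chi m)$. By superadditivity and convexity of divergence, $S\ge k\KL(P_0\|P_m)$. Hence \eqref{Gk2} gives
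\begin{align*}
G/k\le\big(\tfrac12\rho^2\|K\|+O(\rho^3)\big)(w+\chi m)-(1-O(\rho))\KL(P_0\|P_m).
\end{align*}
By \eqref{pinsker}, the right side is maximized at some $m=O(\rho^2)$, where $\KL(P_0\|P_m)=m^2/2+O(\rho^6)$. It follows that
\begin{align*}
G/k\le\tfrac12w\rho^2\|K\|+\tfrac18\chi^2\rho^4\|K\|^2+O(w\rho^3+\rho^5).
\end{align*}
Average over $Q$ and apply \eqref{tangent}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fail}]
Apply Lemma \ref{lem:code} with $V=Y_1+\dots+Y_\ell$, so that $\kappa=1$, and with $a=1/(2\beta_\ell)$. This gives a point of $\BB_\ell$ with $R_X=O(\rho^2)$ and
\begin{align*}
R_X\le\lambda(p-D)-\frac{\chi^2\rho^4}{8\beta_\ell}+O(\rho^5).
\end{align*}
Consider any point $(R_X,R_Y,D)\in\BB_k$ with the same $R_X$ and $D$, and now let $Q,U,V$ denote its auxiliary variables. Lemma \ref{lem:BT} with $D_0=p$, together with the sum-rate constraint, shows that
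\begin{align}
\E\|K_Q\|^2\ge1/\beta_\ell-O(\rho),\qquad kR_Y\ge I(Y^k;V|Q)-O(\rho^2).\label{need}
\end{align}

(a) Take $\ell=2$ and $k=1$. Then $\beta_2=1+\chi^2/2\le5/4$, and the second rate of our point is $\frac34\log2<0.520$. On $(0,1]$,
\begin{align*}
\frac{\varphi(t)}{t^2}\ge\frac1{2t}+\frac1{12}+\frac t{30}+\frac{t^2}{56}+\frac{t^3}{90}+\frac{t^4}{132}\ge0.653,
\end{align*}
because the middle expression is decreasing there. By \eqref{phi} and \eqref{need}, a point of $\BB_1$ needs $R_Y\ge0.653\cdot0.8-O(\rho)$. This exceeds $0.522$ for small $\rho$.

(b) Given $Q$, let $b$ be a top unit eigenvector of $K_Q$, and choose $i$ with $b_i^2\ge1/k$. From $V$ one can estimate $\langle b,Y^k\rangle$ with mean square error $1-\|K_Q\|$. So from $V$ and $(Y_j)_{j\neq i}$ one can estimate $Y_i$ with mean square error at most $k(1-\|K_Q\|)$. Also $I(Y^k;V)\ge I(Y_i;V,(Y_j)_{j\ne i})$. By \eqref{phi}, convexity, and $\|K_Q\|\ge\|K_Q\|^2$,
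\begin{align*}
I(Y^k;V|Q)\ge\varphi\Big(\big[1-k(1-\E\|K_Q\|^2)\big]_+\Big).
\end{align*}
Choose $\ell$ with $\ell^{-1}\log(\ell+1)\le\eta$, so that $(R_X,\eta,D)$ is achievable. As $p\uparrow1/2$ we have $\beta_\ell\to1$. Since $\varphi$ is continuous and $\varphi(1)=\log2$, the claim follows from \eqref{need} on taking $p$ close to $1/2$ and then $\rho$ small.
\end{proof}

\subsection{Proof of Theorem \ref{thm:outer}}
Following Wagner and Anantharam \cite{WA}, we insert a hidden variable between the sources. Let $\rho<\sigma\le1/4$ and $\tau=\rho/\sigma$. Let $Z$ be a fair sign, and let $X,Y$ be conditionally independent given $Z$, with
\begin{align*}
P(x|z)=P_X(x)(1+\sigma xz),\qquad P(y|z)=\tfrac12(1+\tau yz).
\end{align*}
The resulting law of $(X,Y)$ is $P_{XY}$. Extend $(X,Z,Y)$ to an i.i.d.\ sequence.

Take $D_0=D$. For a code of length $n$ with reproduction vector $\theta=\theta(M_1,M_2)$, put
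\begin{align*}
G=\sum_i\E\log(1+\theta_iX_i)-H(M_1|M_2).
\end{align*}
By \eqref{tangent}, any upper bound on $G/n$ that holds for all $n$ and all codes with second rate $R_Y$ is an upper bound on $\RR_X(D)-\RR(D,R_Y)$.

Define the reference posteriors and their total mismatch by
\begin{align*}
\pi_i(x)=\frac{P_X(x)(1+\theta_ix)(1+\sigma Z_ix)}{1+\sigma\theta_iZ_i},\qquad S=\E\KL\Big(P_{X^n|M_1M_2Z^n}\Big\|\prod_i\pi_i\Big).
\end{align*}
Conditional independence gives $P_{X^n|M_1M_2Z^n}=P_{X^n|M_1Z^n}$ and $H(M_1|M_2)=I(Z^n;M_1|M_2)+I(X^n;M_1|Z^n)$. Therefore
\begin{align*}
G=\sum_i\E\log(1+\sigma\theta_iZ_i)-I(Z^n;M_1|M_2)-S.
\end{align*}
Let $y_i=\E[Y_i|M_2,Z^{i-1}]$, so that $\E[Z_i|M_2,Z^{i-1}]=\tau y_i$. Nonnegativity of divergence gives
\begin{align*}
I(Z_i;M_1|M_2,Z^{i-1})\ge\E\log\frac{1+\sigma\theta_iZ_i}{1+\rho\theta_iy_i}.
\end{align*}
Summing over $i$ and using $\log(1+t)\le t$, we reach the basic inequality
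\begin{align}
G\le\rho\,\E\langle\theta,y\rangle-S.\label{basic}
\end{align}

\emph{The reproductions.} Using \eqref{quad}, one checks that the mean of $\pi_i$ is $\sigma Z_i+\zeta_i$, where
\begin{align}
\zeta_i=c(Z_i)(\theta_i-\sigma wZ_i),\qquad c(z)=\frac{1+\sigma\chi z-\sigma^2}{1+\sigma\chi z-\sigma^2w}\in[1-\tfrac32\sigma^2,1].\label{zeta}
\end{align}
Put $e_i=\E[X_i|M_1,Z^n]-\sigma Z_i-\zeta_i$. Superadditivity of divergence and \eqref{pinsker} give
\begin{align}
\|e\|_2^2\le\tfrac94S.\label{e}
\end{align}
Let $\bar\theta=\E[\theta|Z^n]$ and $\hat\theta=\E[\theta|M_1,Z^n]$. Since $\E[X_i|Z^n]=\sigma Z_i$, we have
\begin{align*}
\E[e_i|Z^n]=-c(Z_i)(\bar\theta_i-\sigma wZ_i),\qquad e_i-\E[e_i|M_1,Z^n]=-c(Z_i)(\theta_i-\hat\theta_i).
\end{align*}
As $c\ge0.9$, it follows that
\begin{align}
\|\bar\theta-\sigma wZ^n\|_2^2\le3S,\qquad\|\theta-\hat\theta\|_2^2\le3S.\label{stable}
\end{align}
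A variable with two values at distance $\Delta$ has mean absolute deviation equal to $2/\Delta$ times its variance. Hence $\sum_i\E|\theta_i-\hat\theta_i|\le6S/\Delta$.

\emph{The second message.} By \eqref{phi} and data processing,
\begin{align*}
\|y\|_2^2\le2\sum_iI(Y_i;M_2,Y^{i-1})\le2nR_Y.
\end{align*}
Let $\Pi_iF=\E[F|Z^n]-\E[F|Z^{i-1}]$. For every function $F$ of $(Y^n,Z^{i-1})$,
\begin{align}
\|\Pi_iF\|_2\le\tau\|F\|_2.\label{Pi}
\end{align}
To see this, fix $Z^{i-1}$, average out $Y^{i-1}$, and expand in the monomials $\prod_{j\in J}Y_j$ with $J\subseteq\{i,\dots,n\}$. The operator $\Pi_i$ removes the constant term and sends every other monomial to $\tau^{|J|}\prod_{j\in J}Z_j$.

Since $\E[y_i|Z^{i-1}]=0$, the vector $\bar y=\E[y|Z^n]$ has entries $\Pi_iy_i$. Thus $\|\bar y\|_2\le\tau\|y\|_2$.

\emph{Combining the estimates.} The messages are independent given $Z^n$, so $\E\langle\hat\theta,y\rangle=\E\langle\bar\theta,\bar y\rangle$. Also $|y_i|\le1$ and $\E[Z_iy_i]=\tau\E y_i^2$. Substituting into \eqref{basic},
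\begin{align}
G\le w\rho^2\|y\|_2^2+\rho\tau\sqrt{3S}\,\|y\|_2-(1-6\rho/\Delta)S.\label{rough}
\end{align}
The hypothesis on $\rho$ gives $6\rho/\Delta\le1/2$. Take $\sigma=1/4$ and maximize over $S$. This yields $G\le(w\rho^2+24\rho^4)\|y\|_2^2$, and the theorem follows.\qed

\subsection{Proof of Theorem \ref{thm:exact}}
Write $D=p-(1-2p)a\rho^2$, take $D_0=D$, and put $\omega=w/\rho^2=a\chi^2(1+a\rho^2)$. We have
\begin{align*}
u\rho^2=\RR_X(D)=\lambda(p-D)+\tfrac12a^2\chi^2\rho^4+O(\rho^6).
\end{align*}
So $a\to u/(\lambda(1-2p))$ as $\rho\to0$. When we then let $p\uparrow1/2$, both $a\chi^2$ and $\omega$ tend to $2u$.

\emph{Achievability.} Let $r\ge r_0$ and $\ell=\lceil(\log r)/(ur)\rceil$. Let $V$ be a fine quantization of $\ell^{-1/2}\sum_iY_i$ plus independent Gaussian noise of variance $1/(r-1)$. Then $I(Y^\ell;V)\le\frac12\log r\le\ell R_Y$. The linear estimator shows that $\kappa\ge1-1/r$, up to an arbitrarily small quantization error. By Lemma \ref{lem:code},
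\begin{align*}
\gamma\ge\frac{a\chi^2}{2u}\big(\kappa-a(\beta_\ell-1)\big)-O(\rho).
\end{align*}
In the two inner limits the right side tends to $\kappa-u(\ell-1)$, and $u(\ell-1)\le(\log r)/r$. This gives $g(r)$. For $r<r_0$, time-share between the code for $r_0$ and a point-to-point code of distortion $D$.

\emph{Fixed-letter schemes.} For $R_X\le\RR_X(D)$, inequality \eqref{trK} gives $\E\|K_Q\|\le2k(R_X+R_Y)\le kur+O(\rho^2)$. By Lemma \ref{lem:BT}, $\gamma_k$ is at most $kur$ in the two inner limits. As $\gamma_k\ge0$, it tends to zero with $u$.

For the converse we need a form of the central limit theorem that is uniform in the dimension. We use the standard route of bounding a relative Fisher information and applying the Gaussian logarithmic Sobolev inequality \cite{Gross}. That inequality states that if $W$ has density $f$ with respect to $\mathcal N(0,\Sigma)$, then $\KL(P_W\|\mathcal N(0,\Sigma))\le\frac12\E|\Sigma^{1/2}\nabla\log f(W)|^2$.

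\begin{lemma}\label{lem:clt}
Let $\Gamma$ be a symmetric matrix, let $N$ be a standard Gaussian vector independent of $Y^n$, and put $W=\Gamma Y^n+N$ and $\Sigma=I+\Gamma^2$. Then
\begin{align*}
\KL(P_W\|\mathcal N(0,\Sigma))\le2\sum_i\big((\Gamma^2)_{ii}\big)^2 .
\end{align*}
\end{lemma}

\begin{proof}
Put $b_i=(\Gamma^2)_{ii}$ and $N_i'=(\Gamma N)_i\sim\mathcal N(0,b_i)$. The mean of $Y_i$ given $W$ and $(Y_j)_{j\ne i}$ is $\tanh(N_i'+b_iY_i)$. This differs from $N_i'$ by at most $b_i+(N_i')^2/2$. Hence $\E[Y^n|W]=\Gamma\E[N|W]+\varepsilon$, where $\E\varepsilon_i^2\le\frac{11}4b_i^2$. It follows that $W=\Sigma\E[N|W]+\Gamma\varepsilon$.

The gradient of the logarithm of the Lebesgue density of $W$ is $-\E[N|W]$. So $\nabla\log f(W)=\Sigma^{-1}\Gamma\varepsilon$. Since $\Gamma\Sigma^{-1}\Gamma\preceq I$, the divergence is at most $\frac12\|\varepsilon\|_2^2$.
\end{proof}

\emph{Converse.} We keep the notation of the preceding subsection. Assume that $u\le1$ and $\chi\le1/4$, and now choose $\sigma=\chi$. The symbols $O$ and $o$ refer to $\rho\to0$ with the other parameters fixed. They are uniform in $n$ and in the code. The letter $C$ denotes constants that do not depend on $p$, $\rho$, $n$ or the code. We take $\chi$ small and then $\rho$ small; in particular $\omega\le3$ and $\tau\le1/2$.

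\emph{Step 1: Making the second message stable.} We use a pinning argument of the kind introduced in \cite{Montanari,RT}. Let $(J_t)$ be a nested family of random sets, independent of the sources, such that $J_t$ contains each index independently with probability $t$. Put
\begin{align*}
\Phi(t)=\|\E[Y^n|M_2,J_t,Y_{J_t}]\|_2^2\in[0,n].
\end{align*}
Among the first $\lfloor\tau^{-1/2}\rfloor$ nonnegative multiples of $\tau$, there is a $t$ with $\Phi(t+\tau)-\Phi(t)\le O(\sqrt\tau)n$.

One can generate $Z_i$ by copying $Y_i$ with probability $\tau$ and tossing a fair coin otherwise. Each index outside $J_t$ lies in $J_{t+\tau}$ with probability at least $\tau$. So $Z^n$ can be simulated from $(J_t,J_{t+\tau},Y_{J_{t+\tau}})$, and
\begin{align*}
\|\E[Y^n|M_2,J_t,Y_{J_t},Z^n]\|_2^2\le\Phi(t+\tau).
\end{align*}
By averaging, there is a fixed set $J$ with $|J|=o(1)n$ such that, after $Y_J$ is appended to $M_2$,
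\begin{align}
\|\E[Y^n|M_2,Z^n]-v\|_2^2=o(1)n,\qquad\text{where }v=\E[Y^n|M_2].\label{pin}
\end{align}
From now on all quantities refer to this enlarged code. It has the same decoder, and $H(M_2)\le n(ur/2+o(1))$. We may assume that $G>0$. Then \eqref{rough} and $\|y\|_2^2\le n$ imply $S=O(\rho^4)n$.

Define $K=\E vv^\top$ and $A=\E\theta\theta^\top$. By \eqref{quad} and \eqref{stable},
\begin{align}
A_{ii}=w+\chi\E\theta_i,\qquad\sum_i(\E\theta_i)^2\le3S,\qquad\|\theta\|_2^2=\tr A\le nw+\chi\sqrt{3nS}.\label{A}
\end{align}

\emph{Step 2: The gain is a trace.} Let $\tilde\theta=\E[\theta|X^n]$. Given $X^n$, the pairs $(Z_j,Y_j)$ are independent binary pairs with correlation at most $\tau$. Their maximal correlation as sequences is therefore at most $\tau$ \cite{Wits}. Given $X^n$, the variable $\theta_i$ is a function of $Y^n$, and $\E[\theta_i|X^n,Z^n]=\hat\theta_i$. Thus $\Var(\hat\theta_i|X^n)\le\tau^2\Var(\theta_i|X^n)$. With \eqref{stable}, this gives
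\begin{align*}
\|\theta-\tilde\theta\|_2^2\le4S,\qquad\sum_i\E|\theta_i-\tilde\theta_i|\le8S/\Delta,\qquad\|\E[\tilde\theta|Z^n]\|_2=O(\rho^2)\sqrt n .
\end{align*}
In particular, $\E\langle\theta,y\rangle=\E\langle\E[\tilde\theta|Z^n],\bar y\rangle+O(\rho^4)n$.

By \eqref{pin} and Jensen's inequality, $\|y-v\|_2^2=o(1)n$. The coefficient of $Y_j$ in the monomial expansion of $v_i$ is $\E[v_iY_j]=K_{ij}$. So $\Pi_iv_i$ equals $\tau\sum_{j\ge i}K_{ij}Z_j$ plus a remainder of norm at most $\tau^2$. By \eqref{Pi},
\begin{align*}
\sum_i\Big\|\bar y_i-\tau\sum_{j\ge i}K_{ij}Z_j\Big\|_2^2=o(\tau^2)n .
\end{align*}
Moreover, $\E[\tilde\theta_iZ_j]=\sigma\E[\tilde\theta_iX_j]=\sigma\E[\theta_iX_j]$. By the Cauchy--Schwarz inequality, \eqref{basic} becomes
\begin{align*}
G\le\rho^2\sum_{i\le j}K_{ij}\E[\theta_iX_j]-S+o(\rho^4)n .
\end{align*}
Reversing the order of the coordinates gives the same bound with $i\ge j$, and does not change $G$, $S$ or $K$. Averaging the two bounds, with $\tilde K=K+\diag K$,
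\begin{align}
G\le\tfrac12\rho^2\,\E\langle\tilde K\theta,X^n\rangle-S+o(\rho^4)n.\label{sym}
\end{align}

In \eqref{sym} we may replace $X^n$ by its conditional mean $\sigma Z^n+\zeta+e$ given $(M_1,M_2,Z^n)$. By \eqref{zeta}--\eqref{stable} and \eqref{A},
\begin{align}
\begin{aligned}
\|\theta\|_2&=O(\rho)\sqrt n,&\qquad\|\zeta-\theta\|_2&\le2\chi^2\|\theta\|_2+w\sqrt n,\\
\|e\|_2&=O(\rho^2)\sqrt n,&\|\bar\theta\|_2&\le\sqrt{3S}+w\sqrt n .
\end{aligned}\label{norms}
\end{align}
Since $\|\tilde K\|\le2$ and $\sigma=\chi$,
\begin{align*}
\E\langle\tilde K\theta,X^n\rangle\le\tr(\tilde KA)+4\chi^2\tr A+2\chi\sqrt n\,\|\bar\theta\|_2+O(\rho^3)n .
\end{align*}
Using \eqref{A} and $2\rho^2\sqrt{nS}\le S+\rho^4n$, we conclude that
\begin{align*}
G\le\tfrac12\rho^2\tr(\tilde KA)-S+C\chi(S+\rho^4n)+o(\rho^4)n .
\end{align*}
Because $G>0$ and $\tr(\tilde KA)\le2\tr A$, this inequality and \eqref{A} give $S\le C\rho^4n$. The constant is now independent of $p$.

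Let $\mathcal E$ denote any term of size at most $(C\chi+o(1))\rho^4n$. By \eqref{A},
\begin{align}
\rho^2\tr A\le\omega\rho^4n+\mathcal E,\qquad\sum_iA_{ii}^2\le2\omega^2\rho^4n+\mathcal E.\label{A2}
\end{align}
Bounding $\sum_iK_{ii}A_{ii}$ by means of \eqref{A} and \eqref{trK}, we arrive at
\begin{align}
G\le\tfrac12\rho^2\tr(KA)-S+\omega\rho^4H(M_2)+\mathcal E.\label{step2}
\end{align}
Let $\rho^2t_1,\dots,\rho^2t_n$ be the eigenvalues of $A$. Let $\kappa_j\in[0,1]$ be the diagonal entries of $K$ in a corresponding orthonormal eigenbasis. Then $\tr(KA)=\rho^2\sum_jt_j\kappa_j$.

\emph{Step 3: Large eigenvalues cost the first encoder.} Let $B$ have the same eigenbasis as $A$, with eigenvalues $\frac12\rho^2\min\{t_j,1\}$. Put $B_0=B-\diag B$, so that $\|B_0\|\le\rho^2/2$. Let $\xi=X^n-\sigma Z^n-\zeta$.

Under $\prod_i\pi_i$, the $\xi_i$ are independent and centered, and each ranges over an interval of length $(p\bar p)^{-1/2}$. By Hoeffding's lemma, their moment generating functions are bounded by that of $\mathcal N(0,1+\chi^2/4)$. The form $\xi^\top B_0\xi$ is affine in each coordinate, so we may replace the coordinates by such Gaussians one at a time. Since $\tr B_0=0$, this gives
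\begin{align*}
\log\E_{\prod\pi_i}e^{-\xi^\top B_0\xi}\le-\tfrac12\log\det\big(I+2(1+\chi^2/4)B_0\big)\le\tr(B^2)+\mathcal E .
\end{align*}
The variational formula for divergence then yields $S\ge-\E[\xi^\top B_0\xi]-\tr(B^2)-\mathcal E$.

Under the true law, $\xi+\zeta=X^n-\sigma Z^n$ has independent centered coordinates. So its quadratic form in $B_0$ has mean zero. Also $\E[\xi|M_1,M_2,Z^n]=e$. With \eqref{norms}, we get
\begin{align*}
-\E[\xi^\top B_0\xi]=\E[\zeta^\top B_0\zeta]+2\E[\zeta^\top B_0e]\ge\tr(B_0A)-\mathcal E .
\end{align*}
Finally, $B\preceq A/2$ implies $\tr(B_0A)\ge\tr(BA)-\frac12\sum_iA_{ii}^2$. By \eqref{A2},
\begin{align}
S\ge\rho^4\sum_j\psi(t_j)-\omega^2\rho^4n-\mathcal E,\qquad\psi(t)=\begin{cases}t^2/4,&t\le1,\\ t/2-1/4,&t\ge1.\end{cases}\label{step3}
\end{align}

\emph{Step 4: Large $\kappa_j$ cost the second encoder.} Fix $s>0$, on which constants may now depend. Apply Lemma \ref{lem:clt} with $\Gamma=(sA/\rho^2)^{1/2}$. In terms of differential entropy, $H(M_2)\ge I(W;M_2)=h(W)-h(W|M_2)$. Since $W$ has covariance $\Sigma$, the lemma bounds $h(W)$ from below. The $j$th coordinate of $W$ in the eigenbasis of $A$ has expected conditional variance $1+st_j(1-\kappa_j)$ given $M_2$, and this bounds $h(W|M_2)$ from above. With \eqref{A2},
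\begin{align}
H(M_2)\ge\frac12\sum_j\log\frac{1+st_j}{1+st_j(1-\kappa_j)}-4s^2\omega^2n-\mathcal E/\rho^4.\label{step4}
\end{align}

\emph{Step 5: A scalar optimization.} Let $\nu=2g'(r)>0$, and define
\begin{align*}
\Lambda_s=\sup_{t>0,\ 0\le\kappa\le1}\Big\{\kappa-\frac{2\psi(t)}t-\frac\nu t\log\frac{1+st}{1+st(1-\kappa)}\Big\}\in[0,1].
\end{align*}
Combine \eqref{step2} and \eqref{step3} with $\nu\rho^4$ times \eqref{step4}. This gives
\begin{align*}
G/\rho^4\le\tfrac12\Lambda_s\sum_jt_j+(\nu+\omega)H(M_2)+(1+4\nu s^2)\omega^2n+\mathcal E/\rho^4 .
\end{align*}
Divide by $nu$, bound $\sum_jt_j$ by \eqref{A2}, and recall that $\omega\to2u$. We find
\begin{align}
\limsup_{p\uparrow1/2}\ \limsup_{\rho\downarrow0}\ \gamma\le\Lambda_s+\tfrac12\nu r+(r+4+16\nu s^2)u.\label{last}
\end{align}

It remains to bound $\Lambda_s$. For $q>0$, let
\begin{align*}
g_0(q)=\max_{0\le\kappa<1}\Big\{\kappa-\frac1q\log\frac1{1-\kappa}\Big\}.
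\end{align*}
This equals $0$ for $q\le1$ and $1-(1+\log q)/q$ for $q\ge1$. It is convex up to $\sqrt e$ and concave afterwards, and its tangent at $r_0$ passes through the origin. So $g$ is its least concave majorant. Put $\Lambda=g(r)-\nu r/2\ge0$. By concavity, $g_0(q)-\nu q/2\le\Lambda$ for all $q>0$.

Taking $q=\frac2t\log\frac1{1-\kappa}$ shows that, for $t\le1$ and $0<\kappa<1$,
\begin{align}
\kappa-\frac{2\psi(t)}t-\frac\nu t\log\frac1{1-\kappa}\le\Lambda.\label{scalar}
\end{align}
The case $\kappa=0$ is trivial. For $t\ge1$, the left side is affine in $1/t$ and tends to $\kappa-1\le0$ as $t\to\infty$. Hence \eqref{scalar} holds for all $t>0$.

The logarithm in the definition of $\Lambda_s$ equals $\log\frac1{1-\kappa'}$, where $\kappa'=\kappa st/(1+st)$. If $t\ge s^{-1/2}$, then $\kappa\le\kappa'+s^{-1/2}$, and \eqref{scalar} bounds the expression in braces by $\Lambda+s^{-1/2}$. If $t<s^{-1/2}$, the expression is at most $\kappa-\nu\kappa s/(1+\sqrt s)$, which is nonpositive for large $s$. Thus $\Lambda_s\le\Lambda+s^{-1/2}$ for large $s$. In \eqref{last}, let $u\downarrow0$ and then $s\to\infty$. The resulting upper bound is $g(r)$, which completes the proof.\qed

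\subsection{Remarks}
Like the proof of \eqref{courtade}, our converse works directly with the $n$-letter code and relies on the tensorization of a correlation measure. Maximal correlation was used for multiterminal converses by Kang and Ulukus \cite{KU}. The additional ingredient here is \eqref{stable}. It says that a nearly optimal low-resolution reproduction is almost unpredictable from a noisy copy of the source. This is what allows the weak correlation to be used twice, once in \eqref{basic} and once in \eqref{Pi}.

Steps 2--4 also explain why runs are the right structure. The distortion essentially fixes the trace of $A$, but it leaves the spectrum free. Scattered reproductions give $n$ equal eigenvalues, and the second encoder must then describe $n$ directions. Runs of length $\ell$ concentrate the same trace on about $n/\ell$ directions. Concentration costs the first encoder an amount quadratic in the eigenvalues, and $g$ records the best balance between the two costs.

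\section{Conclusion}\label{sec:conc}
Berger--Tung coding is suboptimal under Hamming distortion for a Bernoulli($p$) source, $1/3\le p<1/2$, and a fair bit that is sufficiently weakly correlated with it. At low resolution the first encoder can cheaply shape its description so that a short summary of the second source is nearly as useful as the whole of it. In the iterated limit of Theorem \ref{thm:exact} this strategy is optimal, and a nat from the second encoder is initially worth about $0.2036\,\rho^4$ nats to the first. Our arguments do not decide whether a similar gain exists for the doubly symmetric binary source, or for the minimum sum rate of any binary pair.

\end{document}
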